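# A short analysis of a feasible predictor-corrector interior-point method for monotone weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the iteration bound of Kheirfam, Aniversario and Nasrollahi for their predictor-corrector method. As in their work, the weighted linear complementarity problem is monotone, the matrix of the free variables has full column rank, and a strictly feasible starting point is given. The corrector and the damped predictor are both treated as full Newton steps. One inequality then shows that each step exists, is feasible, and at least halves the distance to its target. The proof covers every step length up to six times the original one.

**Keywords:** Weighted linear complementarity problem, Interior-point methods, Predictor-corrector methods, Iteration bound.

**AMS Subject classification:** 90C51, 90C33

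## 1. Introduction

Let $P,Q\in\mathbf R^{(n+m)\times n}$, $R\in\mathbf R^{(n+m)\times m}$, $a\in\mathbf R^{n+m}$ and $w\in\mathbf R^n_+$. The weighted linear complementarity problem (WLCP) asks for a solution $(x,s,y)$ of

$$
Px+Qs+Ry=a,\qquad x,s\ge0,\qquad xs=w. \tag{1.1}
$$

Products and quotients of vectors are componentwise, $\min z$ is the smallest entry of $z$, and $\|\cdot\|$ is the Euclidean norm.

Potra [13] introduced this problem as a model for equilibria. He analyzed two interior-point methods (IPMs) for the monotone case, one of which extends the predictor-corrector method of Mizuno, Todd and Ye [12], and he later treated sufficient problems [14]. Full-Newton step IPMs for monotone WLCP were studied by Asadi et al. [1] and Kheirfam [6]. Chi, Yang and Chen [2] gave a predictor-corrector IPM for $P_*(\kappa)$-WLCP. For unweighted problems, short analyses of other path-following schemes appear in Mehlhorn and Saxena [11], Lee and Vempala [9], and Ma, Végh and Vladu [10].

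Kheirfam, Aniversario and Nasrollahi [7] recently proposed a method that alternates a full corrector step with a predictor step of fixed length $\theta$. Suppose that (1.1) is monotone, $R$ has full column rank, and $(x^0,s^0,y^0)$ is strictly feasible. Put $c=x^0s^0$. Their main result [7, Theorems 1 and 2] states that, for

$$
\theta=\frac{\min c}{12(\min c+\|w-c\|)}, \tag{1.2}
$$

the method is well defined and reaches $\|xs-w\|\le\varepsilon$ in

$$
O\Big(\frac{\min c+\|w-c\|}{\min c}\log\frac{\beta_1\mu^0}{\varepsilon}\Big) \tag{1.3}
$$

iterations. The constants $\mu^0$ and $\beta_1$ are recalled below. Their proof, the only earlier one we know for this algorithm, quotes the feasibility and quadratic convergence of the corrector from [1]. It handles the predictor in three further lemmas, using a continuity argument and an auxiliary function of three variables, and it needs a separate computation to justify (1.2).

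Our purpose is to prove the same result, under the same assumptions, from one elementary lemma. Three observations make this possible.

- A damped Newton step is a full Newton step for a scaled right-hand side, so the predictor needs no theory of its own.
- Quadratic convergence is not needed. It is enough that a step halves the distance to its target.
- The inequality that gives the halving also gives nonnegativity of the new point and nonsingularity of the Newton system.

The proof allows step lengths up to six times (1.2). It does not change the order of (1.3).

The ingredients of the lemma are classical. Its estimate of the second-order term belongs to the standard analysis of primal-dual methods [8]; see [11, Section 3] and [4, Lemma 4.1] for close versions. Obtaining feasibility from a bound on the relative step is Dikin's ellipsoid argument [3]. Newton steps toward arbitrary targets are the basis of the target-following framework of Jansen et al. [5], and are also used in [9]. What we contribute is the reduction of the whole theorem to two applications of this lemma.

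Section 2 recalls the central path and proves the lemma. Section 3 applies it to the two steps and states the algorithm. Section 4 derives the iteration bound, and Section 5 closes with some remarks.

## 2. The Central Path

Let $\mathcal F$ be the set of triples $(x,s,y)$ with $Px+Qs+Ry=a$ and $x,s\ge0$, and let $\mathcal F^0$ consist of those with $x,s>0$. Our standing assumptions are that $R$ has full column rank, that a point $(x^0,s^0,y^0)\in\mathcal F^0$ is given, and that (1.1) is monotone:

$$
P\Delta x+Q\Delta s+R\Delta y=0\quad\Longrightarrow\quad \Delta x^T\Delta s\ge0 .
$$

Set

$$
\mu^0=\frac{(x^0)^Ts^0}{n},\qquad c=x^0s^0,\qquad \gamma=\frac{\min c}{\mu^0},\qquad \rho=\frac{\|w-c\|}{\mu^0}.
$$

The central path of [13, 14] consists of the feasible points with $xs=w(\mu)$, where

$$
w(\mu)=\Big(1-\frac{\mu}{\mu^0}\Big)w+\frac{\mu}{\mu^0}\,c,\qquad 0<\mu\le\mu^0 .
$$

From here on, $\mu$ always lies in this range. Since $w\ge0$, the definition gives, for $0\le\theta<1$,

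$$
\min w(\mu)\ge\gamma\mu,\qquad \|w(\mu)-w\|=\rho\mu,\qquad w\big((1-\theta)\mu\big)=(1-\theta)w(\mu)+\theta w. \tag{2.1}
$$

For $0<\tau<\gamma$, define

$$
\mathcal N_2(\tau,\mu)=\{(x,s,y)\in\mathcal F:\ \|xs-w(\mu)\|\le\tau\mu\}.
$$

By (2.1), each point of this set satisfies

$$
\min xs\ge(\gamma-\tau)\mu>0,\qquad \|xs-w\|\le(\tau+\rho)\mu. \tag{2.2}
$$

In particular, $\mathcal N_2(\tau,\mu)\subseteq\mathcal F^0$, so this is the neighborhood used in [7].

At a point $(x,s,y)\in\mathcal F^0$, the Newton system for the target $xs+r$ is

$$
P\Delta x+Q\Delta s+R\Delta y=0,\qquad s\Delta x+x\Delta s=r. \tag{2.3}
$$

The current point is at distance $\|r\|$ from this target. The next lemma says when a full step halves that distance.

**Lemma 1.** *Let $(x,s,y)\in\mathcal F^0$. System (2.3) has a unique solution for every $r\in\mathbf R^n$. If $\|r\|\le\min xs$, then $(x+\Delta x,s+\Delta s,y+\Delta y)\in\mathcal F$ and*

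$$
\|(x+\Delta x)(s+\Delta s)-(xs+r)\|\le\tfrac12\|r\|.
$$

**Proof.** Consider any solution of (2.3) with $\|r\|\le\min xs$. Put $z=xs$, $u=\Delta x/x$ and $v=\Delta s/s$, so that $z(u+v)=r$ and $zuv=\Delta x\Delta s$. By monotonicity,

$$
\sum_{i=1}^n z_i(u_i^2+v_i^2)=\sum_{i=1}^n\frac{r_i^2}{z_i}-2\Delta x^T\Delta s\le\frac{\|r\|^2}{\min z}\le\|r\|. \tag{2.4}
$$

For $r=0$, this forces $\Delta x=\Delta s=0$. Then $R\Delta y=0$, and so $\Delta y=0$. Hence the square system (2.3) is nonsingular.

Since $\|r\|\le z_i$ for every $i$, (2.4) gives $|u_i|,|v_i|\le1$. Thus $x+\Delta x\ge0$ and $s+\Delta s\ge0$, while the first equation of (2.3) preserves the linear constraints.

Finally, $(x+\Delta x)(s+\Delta s)-(xs+r)=zuv$, and (2.4) gives $\|zuv\|\le\sum_i z_i|u_iv_i|\le\frac12\|r\|$. □

## 3. Predictor-Corrector Algorithm for WLCP

We now apply Lemma 1 once to each step of the method. In [7] the directions are written in scaled variables. Undoing the scaling gives (2.3) with the right-hand sides below.

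### 3.1. The Corrector Step.

The corrector solves (2.3) at $(x,s,y)$ with $r=w(\mu)-xs$ and takes the full step. Denote the result by $(x_+,s_+,y_+)$.

**Lemma 2.** *If $(x,s,y)\in\mathcal N_2(\frac\gamma2,\mu)$, then $(x_+,s_+,y_+)\in\mathcal N_2(\frac\gamma4,\mu)$.*

**Proof.** By (2.2), $\|r\|\le\frac12\gamma\mu\le\min xs$. Lemma 1 shows that the new point is feasible and that $\|x_+s_+-w(\mu)\|\le\frac14\gamma\mu$. □

### 3.2. The Predictor Step.

The predictor solves (2.3) at $(x_+,s_+,y_+)$ with right-hand side $w-x_+s_+$ and takes a step of length $\theta$. Denote the result by $(x^p,s^p,y^p)$, and put $\mu^p=(1-\theta)\mu$. By linearity, this is the full step for

$$
r=\theta(w-x_+s_+).
$$

We allow any step length with

$$
0<\theta\le\theta^*:=\frac{\gamma}{2(\gamma+\rho)}=\frac{\min c}{2(\min c+\|w-c\|)}. \tag{3.1}
$$

The value (1.2) is $\theta^*/6$.

**Lemma 3.** *If $(x_+,s_+,y_+)\in\mathcal N_2(\frac\gamma4,\mu)$ and (3.1) holds, then*

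$$
(x^p,s^p,y^p)\in\mathcal N_2\big(\tfrac\gamma2,\mu^p\big)\qquad\text{and}\qquad\|x^ps^p-w\|\le\big(\tfrac\gamma4+\rho\big)\mu .
$$

**Proof.** Condition (3.1) says that $\theta(\frac\gamma2+\rho)\le(1-\theta)\frac\gamma2$. Together with (2.2), this gives

$$
\|r\|\le\theta\big(\tfrac\gamma4+\rho\big)\mu\le\tfrac12\gamma\mu^p\le\min x_+s_+ .
$$

By Lemma 1, the new point is feasible and

$$
x^ps^p=(1-\theta)x_+s_++\theta w+\xi,\qquad\text{where }\|\xi\|\le\tfrac12\|r\|.
$$

Subtracting $w(\mu^p)$ and using (2.1), we get

$$
\|x^ps^p-w(\mu^p)\|\le(1-\theta)\|x_+s_+-w(\mu)\|+\tfrac12\|r\|\le\tfrac14\gamma\mu^p+\tfrac14\gamma\mu^p .
$$

Subtracting $w$ instead and using (2.2), we get

$$
\|x^ps^p-w\|\le\big(1-\tfrac\theta2\big)\|x_+s_+-w\|\le\big(\tfrac\gamma4+\rho\big)\mu .\qquad\square
$$

The method of [7], with its default threshold $\tau=\gamma/2$, alternates these two steps.

> **Algorithm 1: Predictor-corrector method of [7]**
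>
> **Input:** an accuracy $\varepsilon>0$, a point $(x^0,s^0,y^0)\in\mathcal F^0$, and a step length $\theta$.
>
> Set $k:=0$. While $\|x^ks^k-w\|>\varepsilon$, repeat:
>
> 1. *Corrector.* Solve (2.3) at $(x^k,s^k,y^k)$ with $r=w(\mu^k)-x^ks^k$. Let $(x_+,s_+,y_+)$ be the result of the full step.
> 2. *Predictor.* Solve (2.3) at $(x_+,s_+,y_+)$ with $r=w-x_+s_+$. Let $(x^{k+1},s^{k+1},y^{k+1})$ be the result of the step of length $\theta$.
> 3. *Update.* Set $\mu^{k+1}:=(1-\theta)\mu^k$ and $k:=k+1$.

## 4. Iteration Bound

Put

$$
B=\big(\tfrac\gamma4+\rho\big)\mu^0=\tfrac14\min c+\|w-c\|.
$$

The estimates below hold for every $k\ge0$ if the iteration is continued past the stopping test.

**Theorem 1.** *Let (1.1) be monotone, let $R$ have full column rank, let $(x^0,s^0,y^0)\in\mathcal F^0$, and let $0<\theta\le\theta^*$. Then Algorithm 1 is well defined, and its iterates satisfy*

$$
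(x^k,s^k,y^k)\in\mathcal N_2\big(\tfrac\gamma2,\mu^k\big),\qquad \|x^ks^k-w\|\le(1-\theta)^{k-1}B .
$$

*In particular, $\|x^ks^k-w\|\le\varepsilon$ whenever $k\ge1+\frac1\theta\log\frac B\varepsilon$.*

**Proof.** Both relations hold for $k=0$, because $x^0s^0=c=w(\mu^0)$. Lemmas 2 and 3 carry them from $k$ to $k+1$, since $\mu^k=(1-\theta)^k\mu^0$. All points produced lie in $\mathcal F^0$ by (2.2), so every Newton system has a unique solution by Lemma 1.

For $k\ge1$, the last assertion follows from $1-\theta\le e^{-\theta}$. For $k=0$, its hypothesis gives $\varepsilon>B\ge\|c-w\|$. □

The main result of [7] is a special case. It is stated there with the constant

$$
\beta_1=\max\Big\{\frac\gamma4+\rho,\ \frac{2\sqrt2}{3\gamma}\Big(\frac\gamma4+\rho\Big)^2\Big\}.
$$

**Theorem 2** ([7, Theorems 1 and 2]). *Under the assumptions of Theorem 1, let $\theta$ be given by (1.2). Then Algorithm 1 is well defined, and $\|x^ks^k-w\|\le\varepsilon$ for*

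$$
k\ge1+\Big\lceil\frac1\theta\log\frac{\beta_1\mu^0}{\varepsilon}\Big\rceil .
$$

*The algorithm stops at once if $\varepsilon\ge\|w-c\|$, and otherwise the number of iterations is bounded by (1.3).*

**Proof.** Apply Theorem 1 with $\theta=\theta^*/6$, and use $B\le\beta_1\mu^0$. If $\varepsilon<\|w-c\|$, then $\log(B/\varepsilon)\ge1-\|w-c\|/B\ge\theta^*/2$, so the additive constant is absorbed in (1.3). □

Substituting $c=x^0s^0$, $\min c=\gamma\mu^0$ and $\mu^0=(x^0)^Ts^0/n$ in (1.3) gives [7, Corollary 1].

## 5. Concluding Remarks

For a monotone WLCP with $R$ of full column rank and a strictly feasible start, the analysis of Algorithm 1 reduces to inequality (2.4). This is the only place where monotonicity is used. The corrector shrinks the radius of the neighborhood from $\gamma/2$ to $\gamma/4$, and the predictor gives back at most $\gamma/4$.

The longer step $\theta^*$ also reduces the actual number of iterations when $\|w-c\|>\frac12\min c$. Indeed, Theorem 1 and (2.1) give the lower bound

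$$
\|x^ks^k-w\|\ge\big(\rho-\tfrac\gamma2\big)\mu^k=(1-\theta)^k\big(\|w-c\|-\tfrac12\min c\big).
$$

In that case the number of iterations is asymptotic to $\log(1/\varepsilon)/|\log(1-\theta)|$ as $\varepsilon\to0$. Since $1-\theta^*\le(1-\theta^*/6)^6$, replacing (1.2) by $\theta^*$ divides this asymptotic count by at least six. This comparison is theoretical, and we report no numerical experiments.
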